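# A Short Proof of the Chi-Square Limit of the Density Difference Statistic With Fixed Kernel Centers

Claude

*Autonomous unpublished manuscript*

***Abstract*—Bu, Zhao, and Alippi showed that, in the absence of change, the least squares density difference (LSDD) statistic with $k$ given kernel centers behaves, for large windows, as a linear combination of $k(k+1)$ dependent χ² variables. We give a short, self-contained proof that invokes no central limit theorem. An auxiliary Gaussian vector linearizes the statistic inside its Laplace transform, and the same vector then supplies the χ² variables. For independent, identically distributed samples and fixed centers, scale, and regularizer, the rescaled statistic converges to a combination of $k$ independent χ² variables as both windows grow, at arbitrary relative rates. The argument also bounds the error in the Laplace transform for finite windows.**

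***Index Terms*—Change detection, chi-square limit, Gaussian linearization, least squares density difference (LSDD), quadratic forms.**

## I. Introduction

A change detector is useful only if its behavior on unchanged data is understood, since this behavior determines how often it raises false alarms. For detectors that compare a reference window with a test window, the basic question is the distribution of the statistic when both windows come from the same probability density function (pdf).

The LSDD statistic of Sugiyama *et al.* [1] compares two windows without estimating either pdf. Bu, Zhao, and Alippi [2] built an incremental test on it, whose calibration was later studied in [3]. The main theorem of [2] describes the stationary distribution as a combination of $k(k+1)$ χ² variables. Its proof expands a quadratic form entry by entry, writes each product as a difference of squares, and applies the central limit theorem (CLT) to each term. This identifies the limit of every term, but the law of the sum also depends on their joint behavior.

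The shortest earlier argument we know handles the joint behavior through vectors. It applies the multivariate CLT to the kernel means, uses the continuous mapping theorem, and diagonalizes the resulting Gaussian quadratic form [4], [5, Ch. 17]. The asymptotic normality needed for LSDD is stated in [1], and the limit for kernel means at fixed locations is noted in [6]. For the analogous Pearson statistic, all seven proofs collected in [7] rest on a normal limit theorem. Error bounds for the distribution functions of such quadratic forms require heavier tools [8]–[10].

The vector argument is brief on the page because the multivariate CLT does the work. The usual proof of that theorem needs Lévy's continuity theorem in $\mathbb{R}^k$, and hence tightness, a selection theorem, and Fourier uniqueness. We show that this whole layer can be removed.

Our tool is the Gaussian linearization of a square, known as the Hubbard–Stratonovich transformation [11]. The closest use we know is by Hsu, Kakade, and Zhang [12], who apply it with a real exponent to bound the tails of a quadratic form by those of a weighted χ² sum. With an imaginary exponent, it gives the limit law itself. Neither the identity nor the limit law is new. The contributions are as follows.

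1) A direct proof of the main theorem of [2], for fixed centers and independent samples, in the sharper form with $k$ independent terms. Its ingredients are a Taylor expansion, dominated convergence, the spectral theorem, and Weierstrass approximation.
2) A finite-window error bound for the Laplace transform, obtained from the same identity, which also allows the two pdfs to differ.

Section II defines the statistic. Section III states the results and, for completeness, rederives the window size theorem of [2] with one correction. Section IV concludes, and the proofs are in the appendixes.

## II. LSDD Statistic

Let $Z_p=\{x_{p,1},\dots,x_{p,n}\}$ and $Z_q=\{x_{q,1},\dots,x_{q,m}\}$ be drawn from pdfs $p$ and $q$ on $\mathbb{R}^d$. Throughout, the $n+m$ samples are independent, and the centers $c_1,\dots,c_k$, the scale $\sigma>0$, and the regularizer $\lambda>0$ are fixed. Parameters selected from independent data are covered by conditioning on those data.

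Let $\varphi(x)\in(0,1]^k$ have entries $\exp(-\|x-c_j\|^2/2\sigma^2)$, and set

$$H=\int\varphi(x)\varphi(x)^Tdx,\qquad \hat h=\frac1n\sum_{l=1}^n\varphi(x_{p,l})-\frac1m\sum_{l=1}^m\varphi(x_{q,l}).$$

The statistic of [1], [2] is

$$\hat D^2_\lambda=\hat h^TA\hat h,\qquad A=2(H+\lambda I)^{-1}-(H+\lambda I)^{-1}H(H+\lambda I)^{-1}. \tag{1}$$

Matrix $A$, written $H_\lambda^{-1}$ in [2], is positive definite (Appendix A). With $B=A^{1/2}$, we have $\hat D^2_\lambda=\|B\hat h\|^2$.

For $x\sim p$, let

$$Y_p=B\big(\varphi(x)-E\varphi(x)\big),\qquad C_p=E\big(Y_pY_p^T\big),$$

and define $Y_q$ and $C_q$ likewise. These vectors are bounded and centered. Finally, put $h=E\hat h$ and

$$N=\frac{nm}{n+m},\qquad\text{so that}\qquad \frac Nn+\frac Nm=1. \tag{2}$$

Note that $N\to\infty$ exactly when $\min(n,m)\to\infty$.

## III. Theoretical Results

### A. Distribution of $\hat D^2_\lambda$

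*Theorem 1:* In the setting of Section II, let $p=q$, and let $w_1,\dots,w_k\ge0$ be the eigenvalues of $C_p$. As $\min(n,m)\to\infty$,

$$N\hat D^2_\lambda\ \xrightarrow{d}\ \sum_{j=1}^k w_j\chi^2_j, \tag{3}$$

where the $\chi^2_j$ are independent chi-square variables with one degree of freedom.

The proof is in Appendix B. It needs no condition on $n/m$ or on the rank of $C_p$. The idea is to take an independent standard Gaussian vector $G$ and view the scalar $\sqrt N\,G^TB\hat h$ in two ways. Given the data, it is exactly normal with variance $N\hat D^2_\lambda$. Given $G$, it is a sum of small independent terms with total variance $G^TC_pG$. Computing its characteristic function both ways shows that the two variances have the same law in the limit.

Theorem 1 contains [2, Th. 1], including the particular representation used there. Let $U$ be a centered Gaussian vector with the covariance of $\varphi(x)$. Then $BU\sim\mathcal N(0,C_p)$, so the limit in (3) has the law of

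$$U^TAU=\sum_{i\le j}\frac{(2-\delta_{ij})A_{ij}}{4}\Big[(U_i+U_j)^2-(U_i-U_j)^2\Big].$$

These are the $k(k+1)$ dependent χ² terms of [2]. Their noncentrality parameters are zero because $p=q$.

The statement in [2] does not mention a limit, but its proof takes one, and this cannot be avoided. For finite windows $\hat D^2_\lambda$ is bounded, whereas a nonconstant quadratic form in a Gaussian vector is not. The following complement, which Theorem 1 does not use, quantifies the approximation.

*Proposition 1:* In the setting of Section II, with $p,q,n,m$ arbitrary, let

$$W\sim\mathcal N\Big(\sqrt N\,Bh,\ \frac NnC_p+\frac NmC_q\Big),\qquad \beta=\max\big(E\|Y_p\|^3,\,E\|Y_q\|^3\big).$$

Then, for every $s\ge0$,

$$\Big|E\,e^{-s^2N\hat D^2_\lambda/2}-E\,e^{-s^2\|W\|^2/2}\Big|\le\frac{s^3\beta}{\sqrt N}. \tag{4}$$

The proof is in Appendix C. In an eigenbasis of the covariance, $\|W\|^2$ is a combination of $k$ independent noncentral χ² variables, with a constant in place of any term whose eigenvalue vanishes. The bound depends on $k$ only through $\beta$. It concerns Laplace transforms rather than tail probabilities, and it says little when $\sqrt N\,Bh$ is large, since both transforms are then small.

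### B. Role of the Window Sizes

*Theorem 2:* In the setting of Section II, the following hold for all $n$ and $m$.

1) The expectation is
$$E\hat D^2_\lambda=\|Bh\|^2+\frac{\operatorname{tr}C_p}{n}+\frac{\operatorname{tr}C_q}{m}.$$
2) It exceeds its value under $q=p$ by the signed amount $\|Bh\|^2+(\operatorname{tr}C_q-\operatorname{tr}C_p)/m$, which does not involve $n$.
3) For every $\epsilon>0$,
$$\Pr\big(|\hat D^2_\lambda-E\hat D^2_\lambda|\ge\epsilon\big)\le2\exp\Big(-\frac{\epsilon^2\lambda^2N}{8k^2}\Big).$$

This is [2, Th. 2], and the proof in Appendix D uses no new idea. Part 1) is the bias formula of [1] with $A$ in place of $H^{-1}$, and part 3) uses McDiarmid's inequality, as in [2].

The exponent in part 3) is at least $2k^2$ times the one printed in [2, App. C], but the printed bound has no prefactor 2. Part 3) therefore implies that bound whenever the latter is at most $1/2$. Some prefactor is necessary in general. Take $k=n=m=1$, and let $p=q$ put half its mass very near $c_1$ and half very far from it. Then $\hat D^2_\lambda$ is close to $0$ or to $A$, each with probability $1/2$, so it differs from its mean by at least $A/4$ with probability one.

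## IV. Conclusion

For independent samples and fixed kernel parameters, the χ² limit of the stationary LSDD statistic follows from computing one expectation in two orders. Convergence of the vector of kernel means never has to be established. The results concern a single pair of windows and do not address false alarms accumulated over overlapping windows.

## Appendix A: Properties of Matrix $A$

As a Gram matrix, $H$ is symmetric and positive semidefinite. By (1), an eigenvector of $H$ with eigenvalue $r\ge0$ is an eigenvector of $A$ with eigenvalue

$$\frac{2}{r+\lambda}-\frac{r}{(r+\lambda)^2}=\frac{r+2\lambda}{(r+\lambda)^2}\in\Big(0,\frac2\lambda\Big].$$

Hence $A$ is positive definite and $\|A\|\le2/\lambda$.

## Appendix B: Proof of Theorem 1

Let $G\sim\mathcal N(0,I_k)$ be independent of the data, and fix $s\ge0$. For every $y\in\mathbb{R}^k$, we have $G^Ty\sim\mathcal N(0,\|y\|^2)$, so

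$$e^{-s^2\|y\|^2/2}=E_G\,e^{\mathrm{i}sG^Ty}. \tag{5}$$

Take $y=\sqrt N\,B\hat h$ and average over the data first, which is allowed because the integrand has modulus one. Since $p=q$, the means cancel and $B\hat h$ is a difference of two averages of independent copies of $Y_p$. With $\phi_g(u)=E\,e^{\mathrm{i}ug^TY_p}$, this gives

$$E\,e^{-s^2N\hat D^2_\lambda/2}=E_G\Big[\phi_G\Big(\frac{s\sqrt N}{n}\Big)^{n}\,\phi_G\Big(-\frac{s\sqrt N}{m}\Big)^{m}\Big]. \tag{6}$$

For fixed $g$, the variable $g^TY_p$ is bounded and centered, with variance $v=g^TC_pg$. By Taylor's formula, as $u\to0$,

$$\phi_g(u)=1-vu^2/2+O(|u|^3)=\exp\big(-vu^2/2+O(|u|^3)\big).$$

Both arguments in (6) are at most $s/\sqrt N$ in absolute value. By (2), the bracket at $G=g$ therefore equals $\exp(-s^2v/2+O(N^{-1/2}))$. Its modulus never exceeds one, so dominated convergence yields

$$E\,e^{-s^2N\hat D^2_\lambda/2}\ \longrightarrow\ E\,e^{-s^2Q/2},\qquad Q=G^TC_pG. \tag{7}$$

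In an orthonormal eigenbasis of $C_p$, the coordinates of $G$ are still independent standard normals. Thus $Q=\sum_jw_j\chi^2_j$.

Convergence of Laplace transforms implies convergence in law [13, Ch. XIII], and we include the short classical argument. Taking $s^2=0,2,4,\dots$ in (7) shows that $Ef(e^{-N\hat D^2_\lambda})\to Ef(e^{-Q})$ for every polynomial $f$. By Weierstrass approximation, the same holds for every continuous $f$ on $[0,1]$. Hence $e^{-N\hat D^2_\lambda}\xrightarrow{d}e^{-Q}$. Since $e^{-Q}>0$, this says that $\Pr(N\hat D^2_\lambda\le t)\to\Pr(Q\le t)$ at every continuity point $t$ of the limit, which is (3). ∎

## Appendix C: Proof of Proposition 1

A standard normal $Z$ has $E|Z|^3<1.6$. Let $\xi$ be centered with variance $v$. The characteristic functions of $\xi$ and $\sqrt v\,Z$ agree to second order, and $v^{3/2}\le E|\xi|^3$. Taylor's formula gives

$$\big|E\,e^{\mathrm{i}u\xi}-e^{-vu^2/2}\big|\le\frac{|u|^3}{6}\big(E|\xi|^3+1.6\,v^{3/2}\big)\le\frac{|u|^3}{2}E|\xi|^3. \tag{8}$$

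Put $S=\sqrt N\,B\hat h$ and fix $g$. Apart from the common phase $e^{\mathrm{i}s\sqrt N g^TBh}$, both $E\,e^{\mathrm{i}sg^TS}$ and $E\,e^{\mathrm{i}sg^TW}$ are products of $n+m$ factors of modulus at most one. Corresponding factors are compared by (8), with $(u,\xi)=(s\sqrt N/n,\ g^TY_p)$ or $(-s\sqrt N/m,\ g^TY_q)$. Two such products differ by at most the sum of the differences of their factors, so

$$\big|E\,e^{\mathrm{i}sg^TS}-E\,e^{\mathrm{i}sg^TW}\big|\le\frac{s^3N^{3/2}}{2}\Big(\frac{E|g^TY_p|^3}{n^2}+\frac{E|g^TY_q|^3}{m^2}\Big).$$

Now average over $g=G$ and apply (5) to $S$ and to $W$. The estimates $E_G|G^Ty|^3\le1.6\|y\|^3$ and $n^{-2}+m^{-2}\le N^{-2}$ give (4). ∎

## Appendix D: Proof of Theorem 2

The vector $B\hat h$ has mean $Bh$ and covariance $C_p/n+C_q/m$. Its expected squared norm is the squared norm of the mean plus the trace of the covariance, which proves 1). Subtracting the case $q=p$, in which $h=0$, proves 2).

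McDiarmid's inequality [14] states that if a function $F$ of independent variables changes by at most $b_l$ when only its $l$th argument changes, then

$$\Pr(|F-EF|\ge\epsilon)\le2\exp\Big(-2\epsilon^2\Big/\sum_lb_l^2\Big).$$

The entries of $\hat h$ lie in $[-1,1]$. Replacing one sample of $Z_p$ produces a vector $\hat h'$ with $\|\hat h-\hat h'\|\le\sqrt k/n$. By Appendix A, the statistic changes by

$$\big|(\hat h-\hat h')^TA(\hat h+\hat h')\big|\le\frac{\sqrt k}{n}\cdot\frac2\lambda\cdot2\sqrt k=\frac{4k}{\lambda n}.$$

For $Z_q$, the same bound holds with $m$ in place of $n$. Thus $\sum_lb_l^2=16k^2/(\lambda^2N)$, and 3) follows. ∎
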